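# Approximating Fuzzy $k$-Means in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy $k$-means, also called fuzzy $c$-means, is the standard soft version of $k$-means, but little is known about its complexity when $k$ is part of the input. For a fixed fuzzifier $m>1$, the best known polynomial-time approximation ratio is $O(k^{m-1})$, and the known approximation schemes take time exponential in $k$. Fuzzy weights have the form of *tempered exponential measures* (TEMs): unnormalized measures of which a power is normalized. In this paper, we use the robustness of the fuzzy loss to give a polynomial-time approximation whose ratio depends only on $m$. It also gives a quasi-polynomial-time approximation scheme. Both hold for every $k$, in every dimension and in every finite metric space. We prove in addition that the Euclidean problem is NP-hard. Unlike $k$-means, it is thus not APX-hard unless NP has randomized quasi-polynomial-time algorithms.

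## 1 Introduction

Fuzzy $k$-means (Dunn, 1973; Bezdek, 1981) has been in constant use for half a century. Each point spreads a unit of membership over $k$ centers and pays its squared distance to each, weighted by the $m$-th power of the membership. The loss is smoother than that of $k$-means, and its population minimizers are still weighted averages. The same loss underlies $k$-harmonic means (Zhang et al., 1999) and power $k$-means (Xu and Lange, 2019).

Its theory lags behind. Euclidean $k$-means has constant-factor approximations and is APX-hard (Awasthi et al., 2015). For the fuzzy loss, approximation schemes exist when $k$ is constant (Blömer et al., 2016, 2020), *but* for general $k$ the known guarantees lose a power of $k$. To the best of our knowledge, three basic questions are open: (i) whether a ratio independent of $k$ is achievable in polynomial time, (ii) whether the problem inherits the hardness of approximation of $k$-means, and (iii) whether the Euclidean problem is NP-hard at all.

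**This paper answers the three questions for every fixed $m>1$.** The answer to (i) and (iii) is yes. The answer to (ii) is no, under a standard complexity assumption: a $(1+\varepsilon)$-approximation can be found in quasi-polynomial time, whatever the number of centers and the dimension.

Our setting resembles that of Amid, Nock and Warmuth (2022), who normalize a power of a measure instead of the measure itself. The resulting TEMs have a divisive normalizer in closed form, which those authors use to bound the influence of a data point on a center. Fuzzy weights are TEMs whose dual temperature is $m$. We use the classical closed form of the fuzzy loss to bound the influence of a *center* on a *data point*. Apart from its nearest center, a point only needs a rough count of the centers at each distance. Rough counts can be thinned, compared and sampled in any metric space.

The main text gives the statements and the algorithms. Complete proofs are in the Appendix.

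## 2 Problem and related work

Fix $m>1$, and put $\gamma=m-1$ and $\beta=2/\gamma$. All constants hidden in $O(\cdot)$ depend only on $m$. A *solution* $C$ is a nonempty multiset of points, called centers. Coinciding centers count as distinct members of $C$. For a point $y$ and a multiset $X$ of $n$ data points, let

$$
f_y(C)=\min\Big\{\sum_{c\in C}u_c^m\,d(y,c)^2:\ u\ge0,\ \sum_{c\in C}u_c=1\Big\},\qquad \Phi(C)=\sum_{x\in X}f_x(C).\tag{1}
$$

The task is to minimize $\Phi(C)$ subject to $|C|\le k$. We write $\Phi^*$ for the optimum.

In the *Euclidean* problem, centers are arbitrary points of the ambient space and $k\le n$. In the *metric* problem, $X$ lies in a finite metric space $(V,d)$ and centers are drawn, with repetition, from a set $F\subseteq V$ of candidates. We then let $N=\max\{|V|,n,k\}$. Taking a real power counts as one operation.

The link with hard clustering is

$$
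|C|^{-\gamma}\,d(y,C)^2\le f_y(C)\le d(y,C)^2,\tag{2}
$$

so a constant-factor algorithm for $k$-means has ratio $O(k^{m-1})$ for (1). Even an exact $k$-means solver does no better. Take $k-1$ points at mutual distance $1$ and, very far away, two points at squared distance $1/2$. The $k$-means optimum merges the last two points, at fuzzy cost close to $1/4$. Leaving one of the first points without a center costs at most $(k-2)^{-\gamma}$.

Blömer et al. (2016, 2020) began the worst-case study of (1), with coresets and approximation schemes for constant $k$. Brauer (2019) also considers the complexity of discrete variants. Seeding methods have ratios polynomial in $k$ (Liu et al., 2021), and Huleihel et al. (2021) assume an oracle for similarities in the target clustering. For $k$-means itself, approximation schemes with unbounded $k$ need a restriction such as bounded dimension (Cohen-Addad et al., 2021). See Karthik C. S. and Minzer (2026) for recent lower bounds.

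Several of our tools come from hard clustering:

- Our first algorithm combines local search (Arya et al., 2004) with reverse greedy deletion (Chrobak et al., 2006). Passing through a solution with extra centers is in the spirit of Li and Svensson (2016). Fichtenberger et al. (2021) pair the well-separated centers of two solutions.
- Our scheme runs a dynamic program on a random decomposition (Bartal, 1996; Arora et al., 1998). It repairs badly cut points using a first solution, as Cohen-Addad et al. (2021) do. In place of their portals, which need bounded dimension, it uses sampling as in dense problems (Arora et al., 1995), organized by merge-and-reduce (Har-Peled and Mazumdar, 2004).

## 3 Fuzzy weights and their co-densities

Let $\exp_t(z)=(1+(1-t)z)^{1/(1-t)}$ wherever the base is positive. A discrete TEM has the form $\tilde u_c=\exp_t(z_c)/\exp_t(G_t)$. Its cumulant $G_t$ is chosen so that the *co-density* $\tilde u^{\,2-t}$ sums to one (Amid et al., 2022; Nock et al., 2023). These papers mostly take $t\le1$. We take

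$$
t=2-1/m\in(1,2),\qquad 1+(1-t)z_c=d(y,c)^2,
$$

so the dual temperature $1/(2-t)$ equals $m$. The co-density is then

$$
u_{yc}=\frac{d(y,c)^{-\beta}}{Z_y(C)},\qquad Z_y(C)=\sum_{c\in C}d(y,c)^{-\beta},
$$

and $1+(1-t)G_t=Z_y(C)^{-\gamma}$. This last quantity is the conformal factor in the divergence of Amid et al. The next lemma says that it is also our loss. We write $\nu_C(y,r)$ for the number of centers of $C$ at distance at most $r$ from $y$.

**Lemma 1.** *Let $C,C'$ be solutions and $y$ a point.*

*(a) The minimum in (1) is attained at $u_c=u_{yc}$, and $f_y(C)=Z_y(C)^{-\gamma}$.*

*(b) Adding at most $\delta$ to each distance $d(y,c)$ adds at most $\delta$ to $\sqrt{f_y(C)}$. In particular, $y\mapsto\sqrt{f_y(C)}$ is 1-Lipschitz.*

*(c) If $\nu_C(y,r)\le a\,\nu_{C'}(y,br)$ for all $r>0$, then $f_y(C')\le a^\gamma b^2f_y(C)$.*

*(d) If $Z_y(C')\ge(1-z)Z_y(C)$ with $0\le z\le1/2$, then $f_y(C')\le(1+2^mz)f_y(C)$. In particular, if $u_{yc}\le1/2$, then $f_y(C-c)-f_y(C)\le2^mu_{yc}f_y(C)$.*

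*(e) $\sum_{c\in C'}[f_y(C)-f_y(C+c)]\ge f_y(C)-f_y(C+C')$.*

(Proof in Appendix, Section II.) Part (a) is classical in fuzzy clustering (Bezdek, 1981; Hathaway and Bezdek, 1995). Part (b) holds because the total mass of the TEM is at most one, and part (c) because its normalization is divisive. Part (d) is the robustness announced above. It applies to every center except possibly the nearest.

The population minimizers are averages weighted by the TEMs. The sampling argument of Inaba et al. (1994) therefore reduces the Euclidean problem to the metric one.

**Lemma 2.** *Restricting the centers to averages of $j$ data points, repetitions allowed, multiplies the Euclidean optimum by at most $1+1/j$.*

(Proof in Appendix, Section II.)

## 4 A counting result

The main difficulty is the exact budget of $k$ centers, since a single deletion can multiply the loss by any amount. We first measure how many centers a solution can spare.

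**Definition 1.** Let $|P|\ge2$ and $\Phi(P)>0$. The *drop cost* of $c\in P$ is $\ell(c)=\Phi(P-c)-\Phi(P)$. The *slack* of $P$ is the least integer $\Delta\ge1$ such that no $\Delta$ centers have total drop cost at most $\Phi(P)$. The *price* of $P$ is $\lambda=\Phi(P)/\Delta$.

Thus $\Delta\le|P|+1$, and fewer than $\Delta$ centers have $\ell(c)\le\lambda$.

**Lemma 3.** *There is a solution $P^\circ\subseteq P$ with $|P^\circ|\le|P|+1-\Delta/2$ and $\Phi(P^\circ)\le18\cdot3^\gamma\,\Phi(P)$.*

**Lemma 4.** *Let $A=11\cdot2^\gamma$. If $P,Q$ are solutions with $|P|>|Q|$, then some $c\in P$ satisfies*

$$
\Phi(P-c)-\Phi(P)\le A\,\frac{\Phi(P)+\Phi(Q)}{|P|-|Q|}.
$$

(Proofs in Appendix, Section III.) We next compare two solutions center by center. In hard clustering, the natural scale of a center is the distance to its nearest neighbor. Here it must be replaced by the fuzzy loss that the other centers give at its location.

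**Definition 2.** The *tempered radius* of $c\in P$ is $r_c=\sqrt{f_c(P-c)}$, and its *zone* is $\{y:d(y,c)<r_c/2\}$. A solution $Q$ *$\eta$-captures* $c$ if some $\bar c\in Q$ has $d(c,\bar c)<\eta r_c$. We fix one such $\bar c$ and call it the *twin* of $c$.

Let $\theta=2^{-m-2}$, and fix $\eta_0\in(0,1/4]$ with $(1-2\eta_0)^\beta\ge1-\theta$.

**Lemma 5.** *Let $0<\eta\le\eta_0$.*

*(a) If $y$ is in the zone of $c$, then $c$ is its unique nearest center in $P$, and $d(y,c)^2\le2^\gamma f_y(P)$. Hence zones are disjoint, no center of $P$ lies in the zone of another, and distinct captured centers have distinct twins.*

*(b) If $c$ is captured and $y$ is outside its zone, then $|d(y,\bar c)-d(y,c)|\le2\eta\,d(y,c)$. Each of $d(y,c)^{-\beta}$ and $d(y,\bar c)^{-\beta}$ is then at least $1-\theta$ times the other.*

**Theorem 1.** *For each $\eta\in(0,\eta_0]$ there is $K=O(\eta^{-2})$, $K\ge1$, with the following property. Let $P$ have slack $\Delta$ and price $\lambda$, and let $Q$ be any solution. Call $c\in P$ neglected if*

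$$
\sum_{x\in X\cap\,\mathrm{zone}(c)}[f_x(Q)-f_x(Q+c)]>\lambda/K,
$$

*and let $g$ be the number of neglected centers. Then the set $U$ of centers of $P$ not $\eta$-captured by $Q$ satisfies*

$$
|U|\le K\Delta+2g+\frac{[\,|Q|-|P|\,]_+}{8A}.
$$

(Proofs in Appendix, Section IV.) In words, good solutions agree on all but $O(\Delta)$ centers, and that is the order of the number of centers that can be spared. Both of our algorithms rest on this fact.

## 5 Clustering and approximation

**A constant factor.** Start from a farthest-first solution, of cost $\Gamma$. For each price $\mu=2^{-i}\Gamma$ with $0\le i\le O(\log N)$, do the following.

1. From the starting solution, add, delete or swap one center at a time, as long as some such move lowers $\Phi(S)+\mu|S|$ by more than $\mu/(2k)$.
2. While $|S|>k$, delete a center of least drop cost.

Return the best solution found.

**Theorem 2.** *This deterministic algorithm runs in polynomial time and returns at most $k$ centers of cost $O(\Phi^*)$ for the metric problem. With $F=X$, it does the same for the Euclidean problem.*

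(Proof in Appendix, Section V.)

**An approximation scheme.** Decompose the space at random into nested cells. Most pairs of points that are first separated inside a cell of diameter $D$ are at distance at least $D/\mathrm{polylog}\,N$. For such pairs, the terms $d(y,c)^{-\beta}$ vary only by a polylogarithmic factor. A polylogarithmic sample of the centers therefore describes their effect on every $Z_y$ at once, and these samples can be the states of a dynamic program. The few remaining pairs are repaired with centers from Theorem 2. Theorem 1 shows that the budget allows it.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, a randomized algorithm returns at most $k$ centers whose cost is at most $(1+\varepsilon)\Phi^*$ with probability at least $4/5$. It takes time $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$ for the metric problem. For the Euclidean problem, it takes time $\exp\big((\varepsilon^{-1}\log n)^{O(1)}\big)$ times the dimension.*

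(Proof in Appendix, Section VI.) So if approximation within some constant larger than one were NP-hard, all of NP would have randomized quasi-polynomial-time algorithms.

**Hardness.** High precision, however, is out of reach.

**Theorem 4.** *For every fixed $m>1$, approximating the Euclidean optimum within a factor $1+n^{-2}$ is NP-hard, even for points with coordinates in $\{-1,0,1\}$.*

(Proof in Appendix, Section VII.) In particular, there is no fully polynomial approximation scheme unless P = NP.

## 6 Discussion

We comment on the temperature, on the scope of the results, and on what remains open.

First, Theorem 3 is consistent with the APX-hardness of $k$-means. The exponent of $\log N$ in our sample size grows with $\beta=2/(m-1)$, so it diverges as $m\to1$. For fixed $m>1$, the TEM has a power-law tail. A crowd of centers at comparable distances then acts through its average, and a point is barely affected by which of them is closest.

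Second, the results apply to $k$-harmonic means ($m=2$) and to power $k$-means with any fixed exponent $s<0$ ($m=1-1/s$), since both losses equal $k^\gamma\Phi$. We allow centers to coincide, as the Euclidean problem does. Medoid variants that require distinct centers are not covered.

Last, these are worst-case results and we report no experiments. The constant in Theorem 2 is very large, mostly because of Step 2, and the scheme of Theorem 3 is not practical. We do not know whether its running time can be made polynomial for fixed $\varepsilon$.

## 7 Conclusion

Fuzzy $k$-means normalizes a power of its weights, as do tempered exponential measures. Its classical closed form makes the loss robust to changes in all centers but the nearest. It yields a constant-factor approximation in polynomial time and an approximation scheme in quasi-polynomial time, for a problem that we also show to be NP-hard.

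# Appendix

Lemmas that appear only in the Appendix are labeled with letters.

**Contents.** I. Cheatsheet. II. Proofs of Lemmas 1 and 2. III. Proofs of Lemmas 3 and 4. IV. Proofs of Lemma 5 and Theorem 1. V. Proof of Theorem 2. VI. Proof of Theorem 3. VII. Proof of Theorem 4.

## I Cheatsheet

The constants are $\gamma=m-1$, $\beta=2/\gamma$, $A=11\cdot2^\gamma$ and $\theta=2^{-m-2}$. Sums and differences of solutions are multiset operations, and $[z]_+=\max\{z,0\}$.

If some centers sit at $y$, then $Z_y=\infty$ and $f_y=0$, and we take $u_{y\cdot}$ uniform on those centers. For the empty set, $Z_y=0$ and $f_y=\infty$.

Since $d^{-\beta}=\beta\int_d^\infty r^{-\beta-1}\,\mathrm dr$, we have

$$
Z_y(C)=\beta\int_0^\infty\nu_C(y,r)\,r^{-\beta-1}\,\mathrm dr.\tag{3}
$$

Adding a center never increases $f_y$. We therefore fix an optimal solution $C^*$ with exactly $k$ centers.

## II Proofs of Lemmas 1 and 2

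**Lemma 1.** (a) The case $Z_y=\infty$ is clear. Otherwise Hölder's inequality gives

$$
1=\sum_c\big(u_c^md(y,c)^2\big)^{1/m}d(y,c)^{-2/m}\le\Big(\sum_cu_c^md(y,c)^2\Big)^{1/m}Z_y(C)^{\gamma/m},
$$

with equality at $u_c=u_{yc}$. This also implies (2).

(b) Keep the optimal weights $\tilde u_c=u_{yc}^m$, whose sum is at most one. Minkowski's inequality gives $\big(\sum_c\tilde u_c(d(y,c)+\delta)^2\big)^{1/2}\le\sqrt{f_y(C)}+\delta$.

(c) By (3), $Z_y(C)\le ab^\beta Z_y(C')$. Raise this to the power $-\gamma$.

(d) By convexity, $(1-z)^{-\gamma}\le1+2(2^\gamma-1)z$ on $[0,1/2]$.

(e) The function $z\mapsto Z^{-\gamma}-(Z+z)^{-\gamma}$ is concave and vanishes at $0$, so it is subadditive. ∎

**Lemma 2.** Freeze the weights $\tilde u_{xc}$ of an optimal solution, and consider a center $c$ of positive total weight. Draw $j$ data points independently with probabilities proportional to $\tilde u_{xc}$, and let $c'$ be their average. By the bias–variance identity,

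$$
\mathbb E\sum_x\tilde u_{xc}\|x-c'\|^2=(1+1/j)\min_z\sum_x\tilde u_{xc}\|x-z\|^2.
$$

Replace each such $c$ by an outcome that is no worse than this expectation. Move centers of weight zero to any data point. ∎

## III Proofs of Lemmas 3 and 4

A *greedy pairing* of a set of centers repeatedly pairs the two closest centers not yet paired. At most one center is left over.

**Lemma A.** *Greedily pair a subset of $C$. Let $R$ consist of one member of each pair, and possibly the leftover. Then for all $y$ and $r$,*

$$
\nu_C(y,r)\le2\,\nu_{C-R}(y,3r)+1.
$$

*Proof.* List the members of $R$ within distance $r$ of $y$ in the order in which they were paired, with the leftover last. When any of them but the last was paired, the last was still available at distance at most $2r$. Its partner is therefore within $3r$ of $y$. These partners are distinct and lie in $C-R$, so $\nu_R(y,r)\le\nu_{C-R}(y,3r)+1$. Add $\nu_{C-R}(y,r)$ to both sides. ∎

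**Lemma 3.** Take $\Delta-1$ centers of total drop cost at most $\Phi(P)$ and pair them greedily. Let $R$ contain one member of each pair, and put $P^\circ=P-R$. Then $|R|=\lfloor(\Delta-1)/2\rfloor\ge\Delta/2-1$.

Fix $x\in X$ and a nearest center $c\in P$. We apply Lemma A and Lemma 1(c) in two cases.

- If $c\in R$, then $\nu_{P-c}(x,r)=[\nu_P(x,r)-1]_+\le2\nu_{P^\circ}(x,3r)$. So $f_x(P^\circ)\le9\cdot2^\gamma f_x(P-c)$.
- If $c\notin R$, then $\nu_{P^\circ}(x,3r)\ge1$ whenever $\nu_P(x,r)\ge1$. So $\nu_P(x,r)\le3\nu_{P^\circ}(x,3r)$ and $f_x(P^\circ)\le9\cdot3^\gamma f_x(P)$.

Summing over $x$ gives $\Phi(P^\circ)\le9\cdot3^\gamma\big(\Phi(P)+\sum_{c\in R}\ell(c)\big)\le18\cdot3^\gamma\Phi(P)$. ∎

**Lemma 4.** Build an injection $\varphi:Q\to P$ by repeatedly matching the closest pair of unmatched centers, one from each solution. Let $P'$ be the set of $|P|-|Q|$ unmatched centers of $P$. By construction, $d(o,\varphi(o))\le d(o,c)$ for all $o\in Q$ and $c\in P'$.

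Fix $x\in X$ and a nearest center $c\in P$. By Lemma 1(d), the separate deletions of all the other centers cost $x$ at most $2^mf_x(P)$ in total. If $c\in P'$, then every $o\in Q$ satisfies

$$
d(x,\varphi(o))\le d(x,o)+d(o,c)\le2d(x,o)+d(x,c),
$$

and there are two cases.

- If $d(x,o)\ge d(x,c)$ for all $o$, then $f_x(P-c)\le f_x(\varphi(Q))\le9f_x(Q)$.
- Otherwise $P-c$ has a center within $3d(x,c)$ of $x$. Then $\nu_P(x,r)\le2\nu_{P-c}(x,3r)$ for all $r$, so $f_x(P-c)\le9\cdot2^\gamma f_x(P)$.

Hence $\sum_{c'\in P'}[f_x(P-c')-f_x(P)]\le A(f_x(P)+f_x(Q))$. Sum over $x$ and take the cheapest member of $P'$. ∎

## IV Proofs of Lemma 5 and Theorem 1

By definition, $r_c^{-\beta}=\sum_{c'\in P-c}d(c,c')^{-\beta}$. In particular, $r_c\le d(c,c')$ for every other center $c'$.

**Lemma 5.** (a) For $y$ in the zone of $c$ and $c'\ne c$, we have $d(y,c')>d(c,c')/2>d(y,c)$. Hence $Z_y(P-c)\le(r_c/2)^{-\beta}\le d(y,c)^{-\beta}$, and $Z_y(P)\le2d(y,c)^{-\beta}$. The remaining claims follow because a twin lies in the zone of its center.

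(b) We have $d(c,\bar c)<\eta r_c\le2\eta\,d(y,c)$. Moreover, $(1+2\eta)^{-\beta}\ge(1-2\eta)^\beta\ge1-\theta$. ∎

**Theorem 1.** Define $\zeta$, $K_1$ and $K$ by

$$
(3\zeta)^{-\beta}=2+16A(\eta^{-\beta}+2^\beta),\qquad K_1=2^{m+2}/\zeta^2,\qquad K=4K_1+2.
$$

Then $\zeta<\eta/3$ and $8/\zeta^2\le K=O(\eta^{-2})$. The *core* of $c\in P$ is the multiset of data points with $d(x,c)<\zeta r_c$. It is contained in the zone of $c$. Call $c$ *rigid* if its core contributes more than $\lambda/2$ to $\ell(c)$. We proceed in three steps.

**Step 1: at most $(2K_1+1)\Delta$ centers are not rigid.** We claim that every $x$ outside the core of $c$ satisfies

$$
f_x(P-c)-f_x(P)\le K_1u_{xc}f_x(P).\tag{4}
$$

If $u_{xc}\le1/2$, this follows from Lemma 1(d). Otherwise $d(x,c)^2=u_{xc}^{-\gamma}f_x(P)\le2^mu_{xc}f_x(P)$. Lemma 1(b) gives $\sqrt{f_x(P-c)}\le r_c+d(x,c)\le(2/\zeta)\,d(x,c)$, and (4) follows.

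Summed over all $c$ and $x$, the right-hand side of (4) equals $K_1\Delta\lambda$. So at most $2K_1\Delta$ centers receive more than $\lambda/2$ of their drop cost from outside their core. Every other non-rigid center has $\ell(c)\le\lambda$, and there are fewer than $\Delta$ of those.

**Step 2: $Q$ is crowded around each remaining uncaptured center.** Let $U'$ be the set of members of $U$ that are rigid and not neglected. Let $T$ be $Q$ with all twins removed, so that $|T|=|Q|-|P|+|U|$.

Fix $c\in U'$. Its core is nonempty, so $r_c>0$. Core points have $f_x(P-c)\le4r_c^2$ by Lemma 1(b), so there are more than $\lambda/(8r_c^2)$ of them. Since $c$ is not neglected, some core point satisfies

$$
f_x(Q)\le f_x(Q+c)+8r_c^2/K\le2\zeta^2r_c^2.
$$

By Lemma 1(b), $\sqrt{f_c(Q)}\le3\zeta r_c$. Equivalently, $Z_c(Q)\ge(3\zeta)^{-\beta}r_c^{-\beta}$.

The center $c$ lies outside the zone of every captured center. By Lemma 5(b), the twins therefore contribute at most $2r_c^{-\beta}$ to $Z_c(Q)$. No center of $Q$ is closer to $c$ than $\eta r_c$, so (3) gives

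$$
\beta\int_{\eta r_c}^\infty\nu_T(c,r)\,r^{-\beta-1}\,\mathrm dr=Z_c(T)\ge16A(\eta^{-\beta}+2^\beta)\,r_c^{-\beta}.
$$

On the other hand, separating $c$ from the other centers of $P$ gives

$$
\beta\int_{\eta r_c}^\infty\nu_P(c,2r)\,r^{-\beta-1}\,\mathrm dr\le(\eta^{-\beta}+2^\beta)\,r_c^{-\beta}.
$$

Hence some radius $\rho_c>0$ satisfies $\nu_T(c,\rho_c)\ge16A\,\nu_P(c,2\rho_c)$.

**Step 3: a Vitali covering.** Scan $U'$ by decreasing $\rho_c$. Select $c$ if its closed ball of radius $\rho_c$ is disjoint from the balls already selected. Every member of $U'$ is then within $2\rho_c$ of some selected $c$. Since the selected balls are disjoint,

$$
|U'|\le\sum_{c\text{ selected}}\nu_P(c,2\rho_c)\le\frac{|T|}{16A}.
$$

Together with Step 1, this gives

$$
|U|\le(2K_1+1)\Delta+g+\frac{[\,|Q|-|P|\,]_++|U|}{16A}.
$$

The theorem follows because $1/(16A)\le1/2$. ∎

## V Proof of Theorem 2

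By Lemma 2 with $j=1$, it suffices to treat the metric problem. The case $k=1$ is solved by enumeration, so let $k\ge2$.

**Step 1: running time and choice of price.** Let $\rho$ be the least radius with which $k$ candidates cover $X$. Farthest-first traversal finds $k$ data points that cover $X$ with radius $2\rho$ (Gonzalez, 1985). Moving each to its nearest candidate gives the starting solution, which covers $X$ with radius $3\rho$. By (2),

$$
\Phi^*\le\Gamma\le9n\rho^2\le9nk^\gamma\Phi^*.
$$

If $\Gamma=0$ we are done. Otherwise, each local search makes at most $2k(\Gamma+\mu k)/\mu=N^{O(1)}$ moves, so the algorithm runs in polynomial time.

Let $\Delta$ and $\lambda$ be the slack and price of $C^*$, and let $K$ be the constant of Theorem 1 for $\eta=\eta_0$. Since $\Phi^*/(k+1)\le\lambda\le\Phi^*$, one of the prices tried satisfies

$$
\lambda/(4K)<\mu\le\lambda/(2K).
$$

Let $S$ be the local optimum at this price, and put $E=[\,|S|-k\,]_+$.

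**Step 2: few optimal centers are missed.** Deleting a center of $S$ raises $\Phi$ by at least $\mu/2$. Lemma 4 therefore gives

$$
\mu E\le2A(\Phi(S)+\Phi^*).\tag{5}
$$

Apply Theorem 1 with $P=C^*$ and $Q=S$. Adding a center to $S$ lowers $\Phi$ by at most $2\mu\le\lambda/K$, so no center is neglected. With (5), we get

$$
\mu|U|\le\tfrac12\Phi^*+\tfrac14(\Phi(S)+\Phi^*).\tag{6}
$$

**Step 3: $S$ is cheap.** Consider $k$ separate moves from $S$. For each $c\in U$, add $c$. For each captured $c\in C^*$, replace $\bar c$ by $c$. By local optimality, the decreases of $\Phi$ under these moves sum to at most $\mu|U|+\mu/2$.

We claim that for each $x\in X$, the decreases of $f_x$ sum to at least

$$
\tfrac34f_x(S)-2^\gamma f_x(C^*).\tag{7}
$$

If $x$ is outside the zone of a captured $c$, the swap multiplies $Z_x(S)$ by at least $1-\theta u_{x\bar c}$, by Lemma 5(b). By Lemma 1(d), all such swaps together lose at most $2^m\theta f_x(S)=f_x(S)/4$. Additions never lose. Two cases remain.

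- If $x$ is in the zone of a captured $c$, that swap gains at least $f_x(S)-d(x,c)^2\ge f_x(S)-2^\gamma f_x(C^*)$, by Lemma 5(a).
- Otherwise Lemma 5(b) gives $Z_x(C^*)\le2Z_x(S+U)$. By Lemma 1(e), the additions gain at least $f_x(S)-2^\gamma f_x(C^*)$.

This proves (7). Sum it over $x$, and use (6) and $\mu\le\Phi^*/2$. We obtain

$$
\Phi(S)\le(2^m+2)\Phi^*.
$$

By (5), it follows that $E\le8AK(2^m+3)\Delta$.

**Step 4: deletion loses a constant factor.** Lemma 3 gives $C^\circ\subseteq C^*$ of cost $O(\Phi^*)$ and size $k-h$, where $h\ge0$ and $h+1\ge\Delta/2$. By Lemma 4, the deletion made at size $k+i$ multiplies $\Phi(\cdot)+\Phi(C^\circ)$ by at most $1+A/(i+h)$. Finally,

$$
\prod_{i=1}^E\Big(1+\frac A{i+h}\Big)\le\Big(e\Big(1+\frac E{h+1}\Big)\Big)^A\le\big(e(1+2E/\Delta)\big)^A=O(1).\qquad∎
$$

## VI Proof of Theorem 3

It suffices to reach ratio $1+O(\varepsilon)$ for all $\varepsilon$ below a small constant depending on $m$. Lemma 2 with $j=\lceil1/\varepsilon\rceil$ turns the Euclidean problem into a metric one with $\log N=O(\varepsilon^{-1}\log n)$. As before, we assume $k\ge2$ and $\Phi^*>0$.

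### VI.1 Bounding the aspect ratio

Let $\Gamma=\Theta(\Phi^*)$ be the cost obtained from Theorem 2. For $y\ne z$, define the metric

$$
d'(y,z)=\min\Big\{d(y,z)+\varepsilon\sqrt{\Gamma/n},\ \sqrt{\Gamma(k/\varepsilon)^\gamma}\Big\},
$$

and use primes for the quantities it induces. By Lemma 1(b) and Minkowski's inequality, $\sqrt{\Phi'(C^*)}\le\sqrt{\Phi^*}+\varepsilon\sqrt\Gamma$.

Conversely, if $|C|\le k$, then $Z'_x(C)\le Z_x(C)+\varepsilon\Gamma^{-1/\gamma}$. If also $\Phi'(C)\le2\Gamma$, then $Z'_x(C)\ge(2\Gamma)^{-1/\gamma}$ for all $x\in X$. Hence $\Phi(C)\le(1+O(\varepsilon))\Phi'(C)$.

We may therefore work in $d'$, which we rename $d$. After scaling, all nonzero distances lie in $[2,2^L]$, with $L=O(\log(N/\varepsilon))$.

### VI.2 A surrogate loss

Run Theorem 2 in the new metric, and pad its output to a solution $S$ with exactly $k$ centers. We use two parameters $q=2^{-J}$ and $p$, fixed in Section VI.3. Both are polynomial in $\varepsilon$.

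**A skeleton.** Starting from $S$, repeat the following $J$ times: pair the current centers greedily, keep a uniformly random member of each pair, and discard the rest. Let $S_0$ be the result. Each center of $S$ belongs to $S_0$ with probability at most $q$.

By Lemma A, $\nu_S(x,r)+1\le2^J(\nu_{S_0}(x,3^Jr)+1)$. Integrating as in (3) over $r\ge d(x,S)$ gives

$$
Z_x(S)\le2^J3^{J\beta}Z_x(S_0)+2^Jd(x,S)^{-\beta}.
$$

Hence, with $M=2^{(J+1)\gamma}9^J$, we always have

$$
\min\{f_x(S_0),\,d(x,S)^2\}\le Mf_x(S).\tag{8}
$$

**A decomposition.** We use the following result of Bartal (1996). For every $D>0$, one can sample in polynomial time a partition of $V$ into parts of diameter at most $D$ that separates each pair $y,z$ with probability $O(d(y,z)\log N/D)$.

Sample such a partition $\Pi_i$ for each $D=2^i$ with $0\le i<L$, and let $\Pi_L=\{V\}$. The *cells of level $i$* are the parts of the common refinement of $\Pi_i,\dots,\Pi_L$. Cells of level $0$ are singletons. For $y\ne z$, let $D(y,z)=2^i$, where $i$ is the lowest level at which $y$ and $z$ share a cell. With $D(y,y)=0$, this is an ultrametric.

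For $\tau\in(0,1)$, define the metric

$$
\tilde d(y,z)=\max\{d(y,z),\ \tau D(y,z)\},
$$

and write $\tilde Z,\tilde f$ for the quantities it induces. A pair is *badly cut* if $\tilde d(y,z)>d(y,z)$. Such a pair is separated by some $\Pi_i$ with $2^i>d(y,z)/(2\tau)$. Summing a geometric series, this has probability $O(\tau\log N)$. We choose $\tau=\Theta(p/\log N)$ so that it is at most $p$.

**The surrogate.** For $x\in X$, let $s_x$ be a nearest center in $S$. The *host* $y_x$ of $x$ is $s_x$ if $(x,s_x)$ is badly cut, and $x$ otherwise. Define

$$
\hat f_x(C)=\min\Big\{f_x(S_0),\ \Big(d(x,y_x)+\sqrt{\tilde f_{y_x}(C)}\Big)^2\Big\},\qquad\hat\Phi(C)=\sum_{x\in X}\hat f_x(C).
$$

Call $C$ *admissible* if $S_0\subseteq C$ and $|C|\le k$. By Lemma 1(b) and $\tilde d\ge d$, every admissible $C$ satisfies $\Phi(C)\le\hat\Phi(C)$. The theorem thus follows from Lemmas B and C below.

### VI.3 The surrogate has a good solution

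**Lemma B.** *With probability at least $4/5$, some admissible $C$ has $\hat\Phi(C)\le(1+O(\varepsilon))\Phi^*$.*

*Proof.* Let $\Delta$ and $\lambda$ be the slack and price of $S$. All zones refer to $S$.

**Step 1: making room.** Let $h=\lfloor\varepsilon\Delta\rfloor$. Delete $h$ centers of $C^*$ one at a time using Lemma 4, comparing each time with the solution $S^\circ$ of Lemma 3. Before each deletion, the current size exceeds $|S^\circ|$ by at least $\Delta/2-h\ge\Delta/4$. The resulting solution $Q$ has $k-h$ centers, and

$$
\Phi(Q)+\Phi(S^\circ)\le e^{4A\varepsilon}\big(\Phi^*+\Phi(S^\circ)\big).
$$

Since $\Phi(S^\circ)=O(\Phi^*)$, we have $\Phi(Q)\le(1+O(\varepsilon))\Phi^*$.

Apply Theorem 1 with $P=S$, this $Q$, and $\eta=\varepsilon$. Zones are disjoint, so $g\le K\Phi(Q)/\lambda=O(K\Delta)$. Hence $|U|\le K'\Delta$, where $K'=O(\varepsilon^{-2})$ is at least $1$ and depends only on $m$ and $\varepsilon$. None of $Q$, $U$ and the twins is random.

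We now fix the parameters. Let $J$ be the least integer with $q=2^{-J}\le\varepsilon/(20K')$, and let $p=\varepsilon q/(2M)$.

**Step 2: the solution and its size.** Say that $o\in Q$ is *lost* to a point $y$ if $(y,o)$ is badly cut, or if $o$ is the twin of some $c\in S$ and $(y,c)$ is badly cut. Call $y$ *unlucky* if the centers lost to it have total membership $\sum u_{yo}>\varepsilon$ in $Q$. By Markov's inequality, each $y$ is unlucky with probability at most $2p/\varepsilon=q/M$.

Let $R\subseteq S$ consist of $S_0$ and the unlucky centers of $S$. Define

$$
C=Q+R-\{\bar c:\ c\in R\text{ is captured}\}.
$$

Then $S_0\subseteq C$ and $|C|=k-h+|R\cap U|$. Each center of $S$ lies in $R$ with probability at most $2q$, so

$$
\mathbb E|R\cap U|\le2qK'\Delta\le\varepsilon\Delta/10\le(h+1)/10.
$$

Thus $C$ is admissible with probability at least $9/10$.

**Step 3: typical points.** Suppose that $y$ is not unlucky and lies in the zone of no member of $R$. Consider any $o\in Q$ not lost to $y$. Either $o\in C$ and $\tilde d(y,o)=d(y,o)$, or $o$ was replaced by the center $c\in R$ of which it is the twin. In the second case, Lemma 5(b) gives $\tilde d(y,c)=d(y,c)\le d(y,o)/(1-2\varepsilon)$. Hence $\tilde Z_y(C)\ge(1-\varepsilon)(1-2\varepsilon)^\beta Z_y(Q)$, and

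$$
\tilde f_y(C)\le(1+O(\varepsilon))f_y(Q).\tag{9}
$$

Inequality (9) holds at *every* $s\in S$. If $s\in R$, its left-hand side is zero. Otherwise $s$ is not unlucky and lies in the zone of no other center.

**Step 4: the cost.** Fix $x\in X$ and put $\delta=d(x,s_x)$. We always have

$$
\sqrt{\hat f_x(C)}\le\delta+\sqrt{\tilde f_{s_x}(C)}.\tag{10}
$$

If $y_x=s_x$, this follows from the definition. Otherwise $\tilde d(x,s_x)=\delta$, and it follows from Lemma 1(b) in the metric $\tilde d$. We distinguish three cases.

1. *The pair $(x,s_x)$ is badly cut, or $x$ is unlucky.* This has probability at most $2q/M\le\varepsilon/M$. By (10), (9) at $s_x$ and Lemma 1(b), $\hat f_x(C)=O(\delta^2+f_x(Q))$. We also have $\hat f_x(C)\le f_x(S_0)$. So (8) gives $\hat f_x(C)=O(Mf_x(S)+f_x(Q))$.
2. *The point $x$ is in the zone of a member of $R$.* That member must be $s_x$, so this has probability at most $2q\le\varepsilon$. By (10) and Lemma 5(a), $\hat f_x(C)\le\delta^2\le2^\gamma f_x(S)$.
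3. *Neither holds.* Then $y_x=x$, and (9) gives $\hat f_x(C)\le(1+O(\varepsilon))f_x(Q)$.

The points in the first two cases have expected total cost $O(\varepsilon)(\Phi(S)+\Phi(Q))=O(\varepsilon)\Phi^*$. By Markov's inequality, their cost is $O(\varepsilon)\Phi^*$ with probability at least $9/10$. A union bound with Step 2 completes the proof. ∎

### VI.4 Minimizing the surrogate

**Lemma C.** *An admissible solution that minimizes $\hat\Phi$ within a factor $e^{2\gamma\varepsilon}$ can be found in time $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$.*

*Proof.* Arrange the subcells of each cell in a balanced binary tree. This gives a binary tree of height $H=O(L\log N)$ whose leaves are the points of $V$. Let $V_v$ be the set of points below a node $v$.

If an internal node $v$ arises from a cell of level $i$, put $D_v=2^i$. Then $V_v$ has diameter at most $D_v$, and points below different children of $v$ have $D(y,z)=D_v$. For $y\in V_v$ and a measure $\sigma$ on $V_v$, let

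$$
W_v(y,\sigma)=\sum_c\sigma(c)\max\{d(y,c),\tau D_v\}^{-\beta}.
$$

Each factor $\max\{\cdot\}^{-\beta}$ lies between $D_v^{-\beta}$ and $\tau^{-\beta}D_v^{-\beta}$.

Let $C_w$ be the counting measure of the centers below a node $w$. If $C$ has a center at $y$, then $\tilde Z_y(C)=\infty$. Otherwise

$$
\tilde Z_y(C)=\sum_vW_v(y,C_{v'}),\tag{11}
$$

where $v$ ranges over the proper ancestors of $y$, and $v'$ is the child of $v$ that does not contain $y$.

**Sketches.** Put $\xi=\varepsilon/H$ and $b=\lceil2\xi^{-2}\tau^{-2\beta}\ln(4NH)\rceil$. A *sketch* at a node $w$ is either the zero measure, or a measure that puts mass $j/b$ on each of $b$ candidates in $V_w$, for an integer $1\le j\le k$. Repetitions are allowed. There are at most $(k+1)N^b$ sketches at each node.

Two measures on $V_w$ are *$\xi$-close* if they have the same mass and their values of $W_v(y,\cdot)$ agree within a factor $e^\xi$, for every proper ancestor $v$ of $w$ and every $y\in V_v$.

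Every measure on $F\cap V_w$ of integer mass at most $k$ is $\xi$-close to a sketch. To see this for a nonzero measure, draw $b$ independent samples from its normalization. For fixed $(v,y)$, the summands multiplied by $D_v^\beta$ lie in $[1,\tau^{-\beta}]$. By Hoeffding's inequality, their mean errs by more than $\xi/2$ with probability at most $2\exp(-b\xi^2\tau^{2\beta}/2)\le1/(2NH)$. A union bound over the at most $NH$ pairs $(v,y)$ proves the claim.

**Labelings.** A *labeling* assigns a sketch $\sigma_w$ to every node. A sketch at a leaf is an integer multiplicity, so the leaves define a multiset $C$. The labeling is *consistent* if:

- each leaf has at least its multiplicity in $S_0$;
- the sketch at each internal node is $\xi$-close to the sum of the sketches at its children.

The mass at the root equals $|C|$, so the multiset of a consistent labeling is admissible. Conversely, every admissible $C$ has a consistent labeling, built from the leaves up using the claim above.

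By induction on the height, in a consistent labeling each $\sigma_w$ is $H\xi$-close to $C_w$. Replacing $C_{v'}$ by $\sigma_{v'}$ in (11) therefore changes each $\tilde Z_y$ by a factor of at most $e^\varepsilon$. It changes $\hat\Phi(C)$ by a factor of at most $e^{\gamma\varepsilon}$. Call the result the *value* of the labeling. It remains to find a consistent labeling of least value.

**The dynamic program.** A state consists of a node $w$, its sketch, and the sketches at the siblings of all nodes on the path from $w$ to the root. Its entry is the least total value of the data points hosted in $V_w$, over consistent labelings of the subtree of $w$.

At a leaf, the state determines the entry. At an internal node, we try all pairs of sketches for the two children that are consistent with the sketch at the node. Each pair determines the states of both children, and we add their entries.

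Each node has at most $((k+1)N^b)^{H+1}$ states, so the total time is $N^{O(bH)}$. Finally, $bH=(\varepsilon^{-1}\log N)^{O(1)}$. ∎

## VII Proof of Theorem 4

Independent set is NP-complete in cubic graphs (Garey and Johnson, 1979). Taking complements, it is NP-complete to decide whether an $r$-regular graph on $s$ vertices has a clique of size $j$. We may assume that $s$ is large, $r\ge1$ and $2\le j\le s$.

Fix an integer $a$ with $a\min\{1,\gamma/2\}\ge4$. Let $G$ consist of $s^a$ disjoint copies of the graph. Put $n=s^{a+1}$ and $k=n-j$. Then both $k^{-1}$ and $k^{-\gamma/2}$ are at most $s^{-4}$.

Orient the edges of $G$ arbitrarily, and represent each vertex by its signed incidence vector. After dividing all squared distances by $2r$, they equal $1+1/r$ for adjacent vertices and $1$ for other pairs. Let

$$
\alpha=1-(1+1/r)^{-1/\gamma}=\Theta(1/r).
$$

**Step 1: centers on data points.** For a set $T$ of $j$ vertices, let $C_T$ place one center on each vertex outside $T$. If $v\in T$ has $b_v\le r$ neighbors outside $T$, then $Z_v(C_T)=k-\alpha b_v$, and $\alpha b_v=O(1)$. Let $e(T)$ be the number of edges inside $T$. A Taylor expansion gives

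$$
\Phi(C_T)=jk^{-\gamma}+\gamma\alpha k^{-m}\big(rj-2e(T)\big)+O(jk^{-m-1}).\tag{12}
$$

In particular, $\Phi^*\le jk^{-\gamma}(1+O(1/k))\le2jk^{-\gamma}$.

**Step 2: the optimum is close to some $C_T$.** Assign each center of $C^*$ to a nearest data point. The center is then at distance at least $1/2$ from every other data point. Let $T$ be the set of points that receive no center, so $|T|\ge j$.

By (2), each point of $T$ costs at least $k^{-\gamma}/4$, so $|T|\le8j$. The number of centers assigned to points that receive two or more is at most $2(|T|-j)=O(j)$.

If a point $w$ receives exactly one center, at distance $\delta_w$, then

$$
f_w(C^*)\ge\big(\delta_w^{-\beta}+2^\beta k\big)^{-\gamma}\ge2^{-\gamma}\min\{\delta_w^2,\ k^{-\gamma}/4\}.\tag{13}
$$

Call this center *tight* if $\delta_w^2\le k^{-\gamma}/4$. By (13) and the previous count, all but $O(j)$ centers are tight. Every $v\in T$ therefore has

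$$
Z_v(C^*)\le k\big(1+O(k^{-\gamma/2})\big)+O(j),\qquad\text{so}\qquad f_v(C^*)\ge\big(1-O(s^{-3})\big)k^{-\gamma}.
$$

Comparing with the upper bound of Step 1 shows that $|T|=j$. So each point outside $T$ receives exactly one center. The same comparison shows that these points cost $O(s^{-2})k^{-\gamma}$ in total. By (13), all centers are tight.

**Step 3: displacing the centers gains little.** For $v\in T$, we now have $Z_v(C^*)\le Z_v(C_T)+O\big(\sum_{w\notin T}\delta_w\big)$ and $Z_v(C_T)\ge k/2$. By convexity of $z\mapsto z^{-\gamma}$ and by (13),

$$
\Phi^*\ge\Phi(C_T)+\sum_{w\notin T}\big(2^{-\gamma}\delta_w^2-O(jk^{-m})\,\delta_w\big)\ge\Phi(C_T)-O(j^2k^{-m-\gamma}).
$$

Let $e^*$ be the largest number of edges spanned by $j$ vertices of $G$. Combining the last inequality with (12) gives

$$
\Big|\Phi^*-jk^{-\gamma}-\gamma\alpha k^{-m}(rj-2e^*)\Big|=O(s^{-3}k^{-m}).
$$

The original graph has a clique of size $j$ exactly when $e^*=\binom j2$. Lowering $e^*$ by one raises the main term by $2\gamma\alpha k^{-m}=\Omega(k^{-m}/s)$, which dominates the error. Relative to $\Phi^*$, this gap is $\Omega(1/(s^2n))$, which is much larger than $n^{-2}$. An estimate of $\Phi^*$ within a factor $1+n^{-2}$ therefore decides the clique problem. ∎
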